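\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nodes}{\mathcal{N}}
\newcommand{\arcs}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{data}{Data}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of Moreau's consensus theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Moreau's model, each of $n$~agents in a Euclidean space moves into
the relative interior of the convex hull of its own state and the
states it receives. The admissible moves form a compact set that
depends continuously on the state, and on time only through the
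communication graph. Moreau characterized the graph sequences for which
consensus is uniformly globally attractive and, for bidirectional
graphs, those for which it is globally attractive. We prove both
theorems in full by one elementary argument. A compactness estimate for
a single move of a single agent is combined with a counting argument
from the linear theory. No Lyapunov theorem, limit set or matrix
product is used.
\\[2ex]
{\bf Keywords:} multi-agent systems, consensus, stability analysis,
convexity, time-dependent graphs.
\end{abstract}

\section{Introduction}

Many models of synchronization, flocking and distributed computation
raise the same question: how much communication do agents need in order
to agree, if each of them only forms local averages? For linear
averages whose positive weights are bounded away from zero, the answer
goes back to~\cite{TsBeAt,JaLiMo}, and short proofs are
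available~\cite{BlHeOlTs,ChFuNo}.

Moreau~\cite{Mo03,Mo05} answered the question for nonlinear updates in
any finite dimension, under a strict convexity assumption
(Assumption~\ref{a:convex} below). His main theorem
\cite[Theorem~3]{Mo03}, \cite[Theorem~2]{Mo05} says that consensus is
uniformly globally attractive exactly when, across every time interval
of some fixed length, one of the agents is connected to all the others.
Its companion \cite[Theorem~4]{Mo03} says that for bidirectional graphs
global attractivity is equivalent to connectivity across every
unbounded interval.

His proof of the main theorem tracks the agents at the vertices of the
convex hull. It then minimizes the decrease of the diameter over all
admissible trajectories of a given length, shows that this minimum is
continuous and positive definite, and applies a set-valued Lyapunov
theorem developed for the purpose. The companion theorem has a separate
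proof, based on $\omega$-limit sets. Angeli and Bliman~\cite{AnBl}
extend the main theorem to delays and nonconvex hulls along the same
lines. Lorenz and Lorenz~\cite{LoLo} use the Arzel\`a--Ascoli theorem
to obtain a related result for equicontinuous families of averaging
maps, in which uniform shrinking of the hull is a hypothesis.

Two apparent shortcuts do not give the full theorem. One is to rewrite
the system as a linear one with weights bounded away from zero, as
proposed in~\cite[Proposition~5]{Lo}. Section~\ref{s:example} shows
that such weights need not exist. The other is to conclude from a
strict decrease of the diameter, as in~\cite[Theorem~1]{No}. This
leaves open a positive limit, so a uniform decrease must be proved.

Our contribution is to obtain this uniformity at the level of one move.
Suppose that all agents lie in a given ball and on one side of a
hyperplane. An agent that uses a state at distance at least~$\eps$ from
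the hyperplane then lands at distance at least~$\rho(\eps)>0$ from it
(Lemma~\ref{l:step}). With this estimate in place of a lower bound on
the weights, the nonlinear theorem is no harder than the linear one.
The Lyapunov theorem, the minimization over trajectories, the
continuity of the minimum, the vertices and the limit sets all drop
out. Moreover, the directed and bidirectional cases share one proof and
differ only in its last paragraph.

The combinatorial ideas are not new. Counting two disjoint sets over
$n-1$ intervals is a forward-in-time form of the argument of
Charron-Bost, F\"ugger and Nowak~\cite[Lemma~6]{ChFuNo}; related counts
appear in~\cite{Mo03,Mo04,CaMoAn}. That time costs nothing while no arc
crosses a cut is the idea behind the bidirectional results
of~\cite{Mo03,BlHeOlTs}. In dimension one, an estimate like
Lemma~\ref{l:step} with linear~$\rho$ is taken as a hypothesis, called
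safeness, in~\cite{ChFuNo2}. The necessity argument is Moreau's, with a
shorter proof of the standard graph fact behind it. Everything that we
use is proved below.

Section~\ref{s:example} illustrates the estimate.
Sections~\ref{s:model} and~\ref{s:stab} give the model, the estimate
itself and the stability notions. The two theorems are proved in
Sections~\ref{s:uga} and~\ref{s:bi}, and Section~\ref{s:conclusion}
concludes. The graph fact is in Appendix~\ref{s:appendix}.

\subsection*{Notation and terminology}

Throughout, $X\neq\{0\}$ is a finite-dimensional Euclidean space, $X^n$
carries the Euclidean norm, and $\nodes=\{1,\dots,n\}$. We take
$n\geq2$, the case $n=1$ being trivial. Time intervals consist of
integers. We write $\conv$ for the convex hull and $\ri$ for the
interior relative to the affine hull; thus $\ri\{z\}=\{z\}$.

Set-valued functions have closed values. Such a function~$e$ is
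\emph{upper semicontinuous} if, for all~$x$ and $\eta>0$, the set
$e(x')$ lies within distance~$\eta$ of $e(x)$ for all $x'$ near~$x$. In
that case $\{(x,y):y\in e(x)\}$ is closed, because at any limit
point~$(x,y)$ the distance from~$y$ to~$e(x)$ is zero.

\section{Example}
\label{s:example}

We first fix the graph terminology, which follows~\cite{Mo03}.

\begin{definition}[directed graph]
A directed graph on~$\nodes$ is given by a set~$\arcs$ of arcs $(i,k)$
with $i\neq k$. It is bidirectional if $(i,k)\in\arcs$ implies
$(k,i)\in\arcs$. The arc $(i,k)$ enters a set~$\LL$ if $i\notin\LL$ and
$k\in\LL$. We put $N_k(\arcs)=\{k\}\cup\{i:(i,k)\in\arcs\}$.
\end{definition}

\begin{definition}[weak connectivity]
A root is a node from which every other node is reached by a directed
path. A graph is weakly connected if it has a root. Graphs $\arcs(t)$
are weakly connected across an interval~$I$ if
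$\bigcup_{t\in I}\arcs(t)$ has a root.
\end{definition}

Take two agents on the real line, joined at all times by the single arc
$(1,2)$, with the update
\[
x_1^+=x_1,\qquad x_2^+=\lambda x_1+(1-\lambda)x_2,\qquad
\lambda=\frac{d^2}{1+d^2},\quad d=x_2-x_1 .
\]
This map is continuous, and $x_2^+$ lies strictly between $x_1$
and~$x_2$ when $d\neq0$, so the system belongs to Moreau's class. Since
$d^+=d/(1+d^2)$, the agents converge to each other. But the
weight~$\lambda$, which the move determines uniquely when $d\neq0$,
tends to zero along every solution.

A weaker estimate survives. Let $x_1,x_2\in[0,1]$ and
$\max\{x_1,x_2\}\geq\eps>0$, and note that
$d^2/2\leq\lambda\leq1/2$. If $x_2\geq\eps/2$, then $x_2^+\geq\eps/4$.
Otherwise $x_1\geq\eps$ and $\lambda\geq\eps^2/8$. In both cases
$x_2^+\geq\eps^3/8$. The next section shows that every system in the
class obeys an estimate of this kind.

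\section{Multi-agent dynamics}
\label{s:model}

\begin{data}[graphs and update map]\label{d:data}
Directed graphs $\arcs(t)$, $t\in\N$, on~$\nodes$, and a map
$f=(f_1,\dots,f_n):\N\times X^n\to X^n$.
\end{data}

We abbreviate $N_k(t)=N_k(\arcs(t))$ and study the solutions~$\zeta$ of
\begin{equation}\label{e:system}
x(t+1)=f(t,x(t)).
\end{equation}

\begin{assumption}[convexity]\label{a:convex}
There are upper semicontinuous set-valued functions
$e_k(\arcs):X^n\rightrightarrows X$, one for each agent~$k$ and
graph~$\arcs$, such that for all $t$ and~$x$
\[
f_k(t,x)\in e_k(\arcs(t))(x),\qquad
e_k(\arcs)(x)\subseteq\ri\conv\{x_i:i\in N_k(\arcs)\}.
\]
\end{assumption}

This is \cite[Assumption~2]{Mo03}, with continuity of $e_k(\arcs)$
relaxed to upper semicontinuity. The other hypotheses of~\cite{Mo03},
that $f$ is continuous and that $f_k(t,\cdot)$ depends only on the
states indexed by $N_k(t)$, will not be needed.

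Assumption~\ref{a:convex} implies that \emph{a convex set that contains
all the agents at some time contains them at all later times}. The
relative interior and the semicontinuity are used only in the following
lemma. Given a closed ball $B\subseteq X$, a \emph{height} is a
function $h(z)=\langle u,z-q\rangle$ with $|u|=1$ and $q\in B$.

\begin{lemma}[one move]\label{l:step}
Let Data~\ref{d:data} satisfy Assumption~\ref{a:convex}, and fix a
closed ball~$B$. For each $\eps>0$ there is $\rho(\eps)\in(0,\eps]$
such that, for all $t$, $k$, $x\in B^n$ and all heights~$h$,
\begin{equation}\label{e:step}
\min_{i\in N_k(t)}h(x_i)\geq0
\ \text{ and }\
\max_{i\in N_k(t)}h(x_i)\geq\eps
\quad\Longrightarrow\quad
h(f_k(t,x))\geq\rho(\eps).
\end{equation}
\end{lemma}

\begin{proof}
There are finitely many agents and graphs, so we may fix $k$ and
$\arcs=\arcs(t)$. Consider all $(x,y,u,q)$ with $x\in B^n$,
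$y\in e_k(\arcs)(x)$, $|u|=1$ and $q\in B$ that satisfy the two
hypotheses in~\eqref{e:step}. They form a closed and bounded set, so it
suffices to show that the continuous function
$h(y)=\langle u,y-q\rangle$ is positive on it. The point $y$ lies in
the relative interior of $C=\conv\{x_i:i\in N_k(\arcs)\}$, and $h\geq0$
on~$C$. Choose $x_i\in C$ with $h(x_i)\geq\eps$. For small $\theta>0$
we have $y+\theta(y-x_i)\in C$, and hence
$(1+\theta)h(y)\geq\theta h(x_i)>0$.
\end{proof}

\section{Stability definitions}
\label{s:stab}

The points of $\Phi=\{(z,\dots,z):z\in X\}$ are equilibria
of~\eqref{e:system}. We use the attractivity notions
of~\cite[Section~4]{Mo03} with respect to these equilibria.

\begin{definition}[attractivity]
Let $\phi_1\in\Phi$, $c_1,c_2>0$ and $t_0\in\N$. An integer $T\geq0$ is
a settling time for $(\phi_1,c_1,c_2,t_0)$ if, for every
solution~$\zeta$ with $|\zeta(t_0)-\phi_1|<c_1$, some $\phi_2\in\Phi$
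satisfies
\[
|\zeta(t)-\phi_2|<c_2\qquad\forall t\geq t_0+T .
\]
The system is globally attractive if a settling time always exists, and
uniformly globally attractive if one can always be chosen independently
of~$t_0$.
\end{definition}

Since balls are convex, every solution satisfies
$|\zeta(t)-\phi|\leq\sqrt n\,|\zeta(t_0)-\phi|$ for $\phi\in\Phi$ and
$t\geq t_0$. This gives the uniform stability and uniform boundedness
of \cite[Theorem~2]{Mo03}. Attractivity is therefore all that remains
to be shown for global asymptotic stability, uniform or not.

\section{Uniform global attractivity}
\label{s:uga}

\begin{theorem}[uniform global attractivity; Moreau]\label{t:main}
Let Data~\ref{d:data} satisfy Assumption~\ref{a:convex}. Then
\eqref{e:system} is uniformly globally attractive if and only if, for
some integer $T\geq0$, the graphs are weakly connected across
$[t_0,t_0+T]$ for every $t_0\in\N$.
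\end{theorem}

Sufficiency, here and in the next section, comes from one statement.

\begin{proposition}[settling time]\label{p:settle}
Let Data~\ref{d:data} satisfy Assumption~\ref{a:convex}. For all
$\phi_1\in\Phi$, $c_1,c_2>0$ and integers $L\geq1$ there is an
integer~$M$ with the following property. Let $t_0<t_1<\cdots$ be any
times such that the graphs are weakly connected across each
$[t_p,t_{p+1})$, and suppose that
\begin{itemize}
\item[(a)] $t_{p+1}-t_p\leq L$ for all~$p$, or
\item[(b)] all the graphs $\arcs(t)$ are bidirectional.
\end{itemize}
Then $t_M-t_0$ is a settling time for $(\phi_1,c_1,c_2,t_0)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(Only if.) We show that if $T$ is a settling time for
$(0,\sqrt n,1/2,t_0)$, then the graphs are weakly connected across
$[t_0,t_0+T]$. Otherwise Lemma~\ref{l:graph} in the Appendix gives
disjoint nonempty sets $\LL_1,\LL_2$ that no arc enters during this
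interval. At time~$t_0$, place the agents of~$\LL_1$ at a unit
vector~$v$ and all others at~$0$, so that $|\zeta(t_0)|<\sqrt n$. At
time $t_0+T$ the agents of~$\LL_1$ are still at~$v$ and those
of~$\LL_2$ are still at~$0$. So $\zeta(t_0+T)$ has distance at
least~$1/2$ from~$\Phi$, a contradiction.

(If.) Apply Proposition~\ref{p:settle}(a) with $L=T+1$ and
$t_p=t_0+pL$. The settling time $ML$ does not depend on~$t_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:settle}]
Let $B$ be the closed ball of radius~$c_1$ about the common component
of~$\phi_1$. With $\rho$ from Lemma~\ref{l:step}, put
\[
\eps_0=\frac{c_2}{2\sqrt n},\qquad \eps_{j+1}=\rho(\eps_j),\qquad
m=(n-1)L,\qquad M=(n-1)\Bigl\lceil\frac{2c_1}{\eps_m}\Bigr\rceil .
\]
Let $\zeta$ be a solution with $|\zeta(t_0)-\phi_1|<c_1$; it stays
in~$B^n$. Fix a unit vector~$u$, and let $[a(t),b(t)]$ be the smallest
real interval containing all $\langle u,\zeta_k(t)\rangle$. These
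intervals are nested, and their widths $w(t)$ are at most~$2c_1$. We
claim that for $s=t_p$ and $s'=t_{p+n-1}$, with $p$ arbitrary,
\begin{equation}\label{e:claim}
w(s)\geq2\eps_0\quad\Longrightarrow\quad w(s')\leq w(s)-\eps_m .
\end{equation}
The claim forces $w(t_M)<2\eps_0$, since otherwise
$\lceil2c_1/\eps_m\rceil$ applications of it would give $w(t_M)\leq0$.
As $u$ is arbitrary, at time~$t_M$ all agents lie in the open ball of
radius $2\eps_0$ about $z=\zeta_1(t_M)$. They remain there, so
$\phi_2=(z,\dots,z)$ is as required. We prove~\eqref{e:claim} in three
steps.

\emph{Step 1: one of two sets becomes empty.}
Let $P(s)$ be the set of agents $k$ with $\langle u,\zeta_k(s)\rangle$
below the midpoint of $[a(s),b(s)]$, and let $Q(s)$ be its complement.
Both are nonempty. For $t\geq s$ define
\[
P(t+1)=\{k:N_k(t)\subseteq P(t)\},\qquad
Q(t+1)=\{k:N_k(t)\subseteq Q(t)\}.
\]
Neither set ever gains an element, and each loses one whenever an arc
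enters it. If both were nonempty at time~$s'$, they would together have
lost at most $n-2$ elements. Then during one of the $n-1$ intervals
$[t_r,t_{r+1})$ that make up $[s,s')$, both would be constant and no
arc would enter either. This contradicts Lemma~\ref{l:graph}.

If $P(s')=\emptyset$, put $S=P$ and $h=\langle u,\cdot\rangle-a(s)$.
Otherwise put $S=Q$ and $h=b(s)-\langle u,\cdot\rangle$. In both cases
$S(s')=\emptyset$, and $h$ is a height that is nonnegative at all
agents from time~$s$ on.

\emph{Step 2: agents outside $S$ stay high.}
Call a time~$t$ \emph{active} if some arc of~$\arcs(t)$ has exactly one
end in~$S(t)$, and let $j(t)$ be the number of active times in $[s,t)$.
We show by induction on $t\geq s$ that
\begin{equation}\label{e:high}
h(\zeta_k(t))\geq\eps_{j(t)}\qquad\forall k\notin S(t).
\end{equation}
For $t=s$ this holds because $w(s)/2\geq\eps_0$. Let $k\notin S(t+1)$,
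so that some member of $N_k(t)$ is outside~$S(t)$. If $t$ is active,
Lemma~\ref{l:step} gives
$h(\zeta_k(t+1))\geq\rho(\eps_{j(t)})=\eps_{j(t+1)}$. If $t$ is not
active, then all of $N_k(t)$ is outside~$S(t)$, and convexity gives
$h(\zeta_k(t+1))\geq\eps_{j(t)}=\eps_{j(t+1)}$.

\emph{Step 3: few times are active.}
At time~$s'$ the bound~\eqref{e:high} holds for every agent, so
$w(s')\leq w(s)-\eps_{j(s')}$. The $\eps_j$ are nonincreasing, so it
remains to check that $j(s')\leq m$. In case~(a),
$j(s')\leq s'-s\leq m$. In case~(b), at each active time an arc
enters~$S$, which then loses an element; hence
$j(s')\leq|S(s)|\leq n-1\leq m$.
\end{proof}

\section{Bidirectional communication}
\label{s:bi}

For bidirectional graphs, weak connectivity is ordinary connectivity.

\begin{theorem}[bidirectional; Moreau]\label{t:bi}
Let Data~\ref{d:data} satisfy Assumption~\ref{a:convex}, and let every
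$\arcs(t)$ be bidirectional. Then \eqref{e:system} is globally
attractive if and only if the graphs are weakly connected across
$[t_0,\infty)$ for every $t_0\in\N$.
\end{theorem}

\begin{proof}
(Only if.) By the first part of the proof of Theorem~\ref{t:main}, a
settling time~$T$ for $(0,\sqrt n,1/2,t_0)$ gives weak connectivity
across $[t_0,t_0+T]$.

(If.) There are finitely many possible arcs, so weak connectivity
across $[t,\infty)$ implies weak connectivity across some bounded
interval $[t,t')$. Starting from any~$t_0$, we may therefore choose
$t_1<t_2<\cdots$ recursively as in Proposition~\ref{p:settle}, and
apply case~(b) with $L=1$.
\end{proof}

\begin{remark}[cut balance]
Step~3 uses only that, whenever an arc of $\arcs(t)$ leaves a set, some
arc of $\arcs(t)$ enters it. Theorem~\ref{t:bi} therefore holds with
this property in place of bidirectionality. It is the graph form of the
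cut-balance condition of~\cite{HeTs}. The hypothesis cannot simply be
dropped, by the counterexample in~\cite[Section~6.1]{Mo03}.
\end{remark}

\section{Conclusion}
\label{s:conclusion}

Under Assumption~\ref{a:convex}, distance from a supporting hyperplane
is passed along the arcs, with a loss that is controlled uniformly on
bounded sets. After $n-1$ weakly connected intervals, all agents have
moved away from one of two opposite hyperplanes. A loss is incurred
only at active times. Moreau's two theorems correspond to two ways of
bounding the number of these times: by the elapsed time or, for
bidirectional graphs, by the number of agents.

\begin{thebibliography}{99}

\bibitem{AnBl}
D.~Angeli and P.-A.~Bliman.
Stability of leaderless discrete-time multi-agent systems.
\emph{Math. Control Signals Systems}, 18(4):293--322, 2006.
See also arXiv:math/0411338.

\bibitem{BlHeOlTs}
V.~D.~Blondel, J.~M.~Hendrickx, A.~Olshevsky and J.~N.~Tsitsiklis.
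Convergence in multiagent coordination, consensus, and flocking.
In \emph{Proc. 44th IEEE Conf. Decision and Control}, 2996--3000, 2005.

\bibitem{CaMoAn}
M.~Cao, A.~S.~Morse and B.~D.~O.~Anderson.
Reaching a consensus in a dynamically changing environment: a graphical
approach.
\emph{SIAM J. Control Optim.}, 47(2):575--600, 2008.

\bibitem{ChFuNo}
B.~Charron-Bost, M.~F\"ugger and T.~Nowak.
Approximate consensus in highly dynamic networks: the role of averaging
algorithms. arXiv:1408.0620, 2014.

\bibitem{ChFuNo2}
B.~Charron-Bost, M.~F\"ugger and T.~Nowak.
Amortized averaging algorithms for approximate consensus.
arXiv:1512.04222, 2015.

\bibitem{HeTs}
J.~M.~Hendrickx and J.~N.~Tsitsiklis.
Convergence of type-symmetric and cut-balanced consensus seeking
systems.
\emph{IEEE Trans. Automat. Control}, 58(1):214--218, 2013.

\bibitem{JaLiMo}
A.~Jadbabaie, J.~Lin and A.~S.~Morse.
Coordination of groups of mobile autonomous agents using nearest
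neighbor rules.
\emph{IEEE Trans. Automat. Control}, 48(6):988--1001, 2003.

\bibitem{Lo}
J.~Lorenz.
Convergence to consensus in multiagent systems and the lengths of
inter-communication intervals. arXiv:1101.2926, 2011.

\bibitem{LoLo}
J.~Lorenz and D.~A.~Lorenz.
On conditions for convergence to consensus. arXiv:0803.2211, 2008.

\bibitem{Mo03}
L.~Moreau.
Time-dependent unidirectional communication in multi-agent systems.
arXiv:math/0306426, 2003.

\bibitem{Mo04}
L.~Moreau.
Stability of continuous-time distributed consensus algorithms.
arXiv:math/0409010, 2004.

\bibitem{Mo05}
L.~Moreau.
Stability of multiagent systems with time-dependent communication
links.
\emph{IEEE Trans. Automat. Control}, 50(2):169--182, 2005.

\bibitem{No}
N.~Noroozi.
Distributed multi-step model predictive control for consensus.
arXiv:2602.14714, 2026.

\bibitem{TsBeAt}
J.~N.~Tsitsiklis, D.~P.~Bertsekas and M.~Athans.
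Distributed asynchronous deterministic and stochastic gradient
optimization algorithms.
\emph{IEEE Trans. Automat. Control}, 31(9):803--812, 1986.

\end{thebibliography}

\appendix

\section{Graph-theoretic result}
\label{s:appendix}

The following standard fact is \cite[Theorem~5]{Mo03}.

\begin{lemma}\label{l:graph}
A directed graph is weakly connected if and only if there are no two
disjoint nonempty sets of nodes that no arc enters.
\end{lemma}

\begin{proof}
(Only if.) A nonempty set that no arc enters contains every root.

(If.) Count each node as reaching itself, and let $k$ reach as many
nodes as possible. Suppose that $k$ does not reach~$l$. No node reaches
both $k$ and~$l$, for it would reach more nodes than~$k$ does. So the
nodes that reach~$k$ and the nodes that reach~$l$ form two disjoint
nonempty sets, and no arc enters either of them.
\end{proof}

\end{document}
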